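# The Sharp Tail Exponent for Convexity of Probabilistic Occupied Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-probabilistic occupied set of a moving obstacle consists of the points that it covers with probability at least $\alpha$. Vinod and Oishi showed that this keep-out set is convex when a convex body translates under affine time-varying dynamics with an IID log-concave disturbance. Such disturbances have exponentially decaying tails. We ask how heavy the tails of a disturbance density may be if the set at level $\alpha$ is to remain convex for all such dynamics, horizons, state dimensions, and convex shapes. We prove that the critical power-law exponent is $(\tfrac12+o(1))\log(1/\alpha)$ as $\alpha\to0$. The lower bound holds however far out the heavy tail begins. For finite-variance disturbances, it needs only a triangular obstacle in the plane. The upper bound is attained by explicit Gaussian scale mixtures, whose occupancy functions are exactly log-concave above a threshold independent of the dimension and the horizon. The same proof gives convexity at all levels above $e^{-\beta/30}$ for independent Student disturbances with $\beta$ degrees of freedom, when $\beta$ is sufficiently large.

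**Keywords:** Stochastic reachability; obstacle avoidance; heavy tails; chance constraints; log-concavity

## 1 Introduction

A motion planner can limit the risk of collision by avoiding the states that an obstacle occupies with probability at least $\alpha$. Vinod and Oishi [1] compute these keep-out sets without a grid, for obstacles with discrete-time affine parameter-varying (DPV) dynamics. Their projection algorithm and their convex cover for switched dynamics both rest on a convexity theorem [1, Prop. 2, Thm. 5]. That theorem assumes a log-concave disturbance and so excludes every power law. It also covers all levels at once, whereas a planner may need only one. We determine how far the tail assumption can be weakened at a given small level.

One approach to heavy tails uses Borell's convex measures [3], which include the multivariate Student law. It applies when the whole disturbance sequence is a single Student vector, a model adopted for control in [4]. The disturbances are then dependent. A product of independent Student laws is not a convex measure.

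A second approach is eventual convexity, which shows that a chance constraint is convex at sufficiently high probability levels. It is available for separable constraints [5, 8] and for elliptical laws [6]. A unified treatment appears in [7], where it is noted that the threshold can deteriorate with the dimension. Keep-out sets require small levels, and their constraints are generally not separable.

A third approach proves Brunn–Minkowski type inequalities without log-concavity for unconditional sets [9] or, in the case of Gaussian mixtures, for symmetric convex sets [10, 11]. Translating an obstacle destroys these symmetries. We know of no earlier result that gives convexity at a fixed level for independent power-law disturbances, arbitrary convex shapes, and unbounded horizons.

This paper establishes:

1. a lower bound: for small $\alpha$, convexity at level $\alpha$ for all DPV dynamics and convex shapes forces a finite moment of order $z_\alpha^2/4-1$, where $z_\alpha$ is the upper Gaussian $\alpha$-quantile (Theorem 1),
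2. a version of Prékopa's theorem above an exponentially small threshold, for two families of power-law product measures with large exponent (Theorem 2), and
3. the matching of these bounds, which identifies the critical exponent as $(\frac12+o(1))\log(1/\alpha)$ (Theorem 3).

Our proof conditions on the scales of a Gaussian mixture, as in [10]. It uses the $L^2$ method for second derivatives of marginals [12–14], together with transport arguments modeled on [15, 16]. The conditional law of the scales need not be log-concave, so the usual pointwise curvature bound is unavailable. We replace it by an integrated bound (Proposition 3). The sharp constant comes from a two-point inequality for Gaussian measures of convex sets (Lemma 4c).

Section 2 states the problems and collects tools. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 combines them, and Section 6 lists open questions.

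## 2 Problem statements and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, and $H(\cdot\,|\,\cdot)$ for relative entropy. The standard Gaussian distribution function is $\Phi$. We set $\overline\Phi=1-\Phi$ and $z_\alpha=\overline\Phi^{-1}(\alpha)$. Products and exponentials of vectors are taken coordinatewise, and $\nabla^2V[\xi]$ means $\xi^\top(\nabla^2V)\xi$.

### 2.1 Problem statements

With a known parameter sequence and input, the DPV dynamics of [1] read $x_{t+1}=A_tx_t+B_tu_t+F_tw_t$ in $\mathbb R^n$. The $w_t\in\mathbb R^p$ are IID, and their law $\mu$ has a density. Hence
$$x_\tau=x_{\rm nodist}+\sum_{t=0}^{\tau-1}M_tw_t,\tag{1}$$
and every vector $x_{\rm nodist}$ and every sequence of matrices $M_t$ can occur. For a compact convex shape $\mathcal O$ with nonempty interior, the occupancy function and the occupied set are
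$$\phi(y)=\mathbb P\{y\in x_\tau+\mathcal O\},\qquad \mathrm{PrOccupySet}(\alpha)=\{y:\phi(y)\ge\alpha\}.$$

Call $\mu$ **$\alpha$-admissible** if $\mathrm{PrOccupySet}(\alpha)$ is convex for all $n$, $\tau$, dynamics, and shapes. Log-concave laws are admissible at every level [1, Prop. 2]. Define
$$\operatorname{tail}(\mu)=\sup\{\nu\ge0:\mathbb E|w_0|^\nu<\infty\},\qquad \beta_p^*(\alpha)=\inf\{\operatorname{tail}(\mu):\mu\text{ is $\alpha$-admissible on }\mathbb R^p\}.$$

**Problem 1.** Find moments that every $\alpha$-admissible law must have.

**Problem 2.** Construct $\alpha$-admissible laws with power-law tails, and find the growth of $\beta_p^*(\alpha)$ as $\alpha\to0$.

### 2.2 Log-concavity and transport

Prékopa's theorem [2] states that integrating a log-concave function over some of its variables gives a log-concave function. We also use the one-dimensional case of Caffarelli's theorem [17]: the increasing map from $\gamma_1$ to a law whose density relative to $\gamma_1$ is log-concave is 1-Lipschitz.

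The *Knothe map* [18] between two laws on $\mathbb R^d$ matches their successive conditional distributions by increasing maps. Its $j$th component depends only on the first $j$ variables. We use it for positive continuous densities that are bounded relative to a positive continuous product density. The conditional densities are then positive and continuous. Thus the $j$th component is $C^1$ in the $j$th variable, with positive derivative.

**Lemma 1 (Integration by parts).** *Let $e^{-W}$ be a positive $C^1$ probability density, and let $f$ be Borel and $C^1$ in $x_j$. If $f$, $f\partial_jW$, and the negative part of $\partial_jf$ are integrable, then $\mathbb E\,\partial_jf=\mathbb E[f\partial_jW]$.*

*Proof.* Integrate by parts against smooth cutoffs in $x_j$ that increase to $1$ and whose derivatives tend uniformly to $0$. Use monotone convergence for the positive part of $\partial_jf$, and dominated convergence for the other terms. ∎

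### 2.3 The $L^2$ method

Let $\sigma=e^{-W}dx$ be a probability measure with smooth $W$, and put $\mathcal L=\Delta-\nabla W\cdot\nabla$. For $f\in C_c^\infty$, two integrations by parts give Bochner's identity
$$\int(\mathcal Lf)^2d\sigma=\int\Big(\sum_i|\nabla\partial_if|^2+\nabla^2W[\nabla f]\Big)d\sigma.\tag{2}$$

The space $\mathcal LC_c^\infty$ is dense among the mean-zero functions of $L^2(\sigma)$, whether or not $W$ is convex. Indeed, a function $g$ orthogonal to it is smooth by elliptic regularity and satisfies $\mathcal Lg=0$. Then $\int|\nabla(\chi g)|^2d\sigma=\int g^2|\nabla\chi|^2d\sigma$ for every cutoff $\chi$, so $g$ is constant.

## 3 Moments forced by convexity

The obstruction has a simple description. Suppose that a collision requires $G+\xi/L\ge z$, where $G$ is standard Gaussian, $\xi$ has a power-law density with tail exponent $\beta$, and $L$ is large. Given a collision, the density of $t=\xi/L>0$ is roughly proportional to $t^{-\beta-1}\overline\Phi(z-t)$. This function increases near $t=z/2$ when $\beta+1\le z^2/4$. The resulting second mode bends the boundary of a keep-out set, however little mass it carries. The proofs below need no regularity of the tail.

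### 3.1 Two reductions

**Lemma 2 (Cones and limits).** *Let $\mu$ be $\alpha$-admissible. Let $X$ be a state (1), or a random vector with a density that is a limit in law of such states. Let $K$ be a full-dimensional simplicial cone. If $\mathbb P\{X\in K+y\}>\alpha$ at two points $y$, then this probability is at least $\alpha$ on the segment joining them.*

*Proof.* For a state, truncate $K$ to a simplex $K'$ so large that both probabilities still exceed $\alpha$, and take $\mathcal O=-K'$. The statement passes to the limit because the boundary of $K+y$ is a null set. ∎

**Lemma 3 (Moments from interval probabilities).** *Let $\xi$ be a random variable, $0<t_1<t_2$, and $0<h<t_2$. Suppose that, for some constant $\chi$ and all large $L$,*
$$\mathbb P\{\xi/L\in(t_2-h,t_2]\}\le\chi\,\mathbb P\{\xi/L\in(t_1,t_1+h]\}.\tag{3}$$
*Then $\mathbb E\,\xi_+^\nu<\infty$ for every $\nu>0$ with $\chi(t_2/t_1)^{\nu+1}<1$.*

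*Proof.* Integrate (3) against $dL/L$ over $[L_0,\infty)$, with $L_0$ large. The left side is at least $(h/t_2)\mathbb P\{\xi>t_2L_0\}$. The right side is at most $\chi(h/t_1)\mathbb P\{\xi>t_1L_0\}$. So multiplying a large threshold by $t_2/t_1$ multiplies the tail probability by at most $\chi t_2/t_1$. Summing a geometric series gives the claim. ∎

In the rest of this section, $\xi$ is a coordinate of $w_0$ or its negative.

### 3.2 A planar obstruction

**Proposition 1 (Finite-variance laws).** *Let $z_\alpha>2$. If $\mu$ is $\alpha$-admissible and has finite variance, then $\mathbb E|w_0|^{z_\alpha^2/4-1}<\infty$.*

*Proof.* Put $z=z_\alpha$ and $t_1=z/2$. The logarithmic derivative of $t^{-z^2/4}\overline\Phi(z-t)$ at $t_1$ is $\Phi'(z/2)/\overline\Phi(z/2)-z/2>0$. We can therefore choose $t_2>t_1$, then $0<h<(t_2-t_1)/2$ and $\chi$, with
$$\frac{\overline\Phi(z-t_1-h)}{\overline\Phi(z-t_2+h)}<\chi<(t_1/t_2)^{z^2/4}.\tag{4}$$

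By the central limit theorem, Lemma 2 applies to $X=(\xi,G)$, where $G$ is an independent standard Gaussian. For fixed $L$, the sets $\{x_1\le b,\ x_2+x_1/L\ge a\}$ are translates of one cone, with apex affine in $(a,b)$. Their probabilities are
$$f_L(a,b)=\mathbb E\big[\overline\Phi(a-\xi/L);\ \xi\le b\big].$$
This function is strictly decreasing in $a$ when $L$ is large and $b\ge t_1L$. In that range, there is a unique $g(b)$ with $f_L(g(b),b)=\alpha$. Applying Lemma 2 to points strictly below the graph shows that $g$ is concave.

As $L\to\infty$, we have $f_L(a,b)\to\overline\Phi(a)$ and $\partial_af_L(a,b)\to-\Phi'(a)$, uniformly in $a$ and in $b\ge t_1L$. In particular, $g(b)\to z$ uniformly. For $t_1L\le b<b'$, the mean value theorem now gives
$$(\Phi'(z)+o(1))\,(g(b')-g(b))=\mathbb E\big[\overline\Phi(g(b')-\xi/L);\ b<\xi\le b'\big].$$
By concavity, the increment of $g$ on $[(t_2-h)L,t_2L]$ is at most its increment on $[t_1L,(t_1+h)L]$. With (4), this yields (3) for large $L$. Apply Lemma 3 to each choice of $\xi$. ∎

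**Remark 1.** The proof uses only triangles in the plane. For $p=1$, the dynamics can be the unicycle of [1, Sec. 3.2] that moves for one step, turns once, and then goes straight. For example, take any speed density with finite variance and infinite fourth moment. For some triangle and some horizon, it produces a nonconvex keep-out set at $\alpha=10^{-6}$.

### 3.3 Removing the variance assumption

**Proposition 2 (Finite variance is necessary).** *If $\alpha\le2^{-352}$, every $\alpha$-admissible law has finite variance.*

*Proof.* Let $Y=\eta_1+\dots+\eta_{32}$, where the $\eta_l$ are independent differences of two independent copies of $\xi$. The function $\overline F(a)=\mathbb P\{Y\ge a\}$ is continuous, and $\overline F(0)=1/2$.

If $\overline F(z)=\alpha$, then $z>0$ and $\mathbb P\{\eta_1\ge z/32\}\le\alpha^{1/32}$. Apply Hoeffding's inequality to the symmetric variables $\eta_l1_{\{|\eta_l|<z/32\}}$. It gives
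$$\overline F(z/2)\le64\alpha^{1/32}+e^{-4}<1/20.\tag{5}$$

Take two further independent copies $\xi_1,\xi_2$ of $\xi$, and put
$$f_L(a;b_1,b_2)=\mathbb P\big\{\xi_1\le b_1,\ \xi_2\le b_2,\ Y\ge a\big(1-(\xi_1+\xi_2)/L\big)\big\}.$$
This function is continuous in $a$ and symmetric in $b_1,b_2$. Moreover, $f_L(a;L/2,L)\to\overline F(a)$ locally uniformly in $a$. For large $L$, let $a_L$ be the least positive solution of $f_L(a;L/2,L)=\alpha$. The $a_L$ are bounded, and their limit points lie in the compact set $\{\overline F=\alpha\}$.

For $0<a<a_L$, apply Lemma 2 in $\mathbb R^3$ between $(b_1,b_2)=(L/2,L)$ and $(L,L/2)$. Then let $a\uparrow a_L$. For $0<h<1/4$ we obtain
$$f_L\big(a_L;(\tfrac12+h)L,(1-h)L\big)\ge f_L(a_L;L/2,L).$$
Cancelling the common part of the two events leaves
$$\mathbb P\{\xi/L\in(1-h,1]\}\big(\overline F(a_Lh)-o(1)\big)\le\mathbb P\{\xi/L\in(\tfrac12,\tfrac12+h]\}\big(\overline F(a_L(\tfrac12-h))+o(1)\big).$$
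Fix $h$ small. By (5), inequality (3) holds for large $L$ with $t_1=1/2$, $t_2=1$, and $\chi=1/9$. Lemma 3 applies with $\nu=2$. ∎

Propositions 1 and 2 together answer Problem 1.

**Theorem 1 (Lower bound on the tail exponent).** *Let $\mu$ be $\alpha$-admissible, with $0<\alpha<\overline\Phi(2)$. If $\mu$ has finite variance, or if $\alpha\le2^{-352}$, then $\operatorname{tail}(\mu)\ge z_\alpha^2/4-1$.*

## 4 Power-law disturbances with convex occupied sets

### 4.1 The disturbance laws

Fix one row of Table 1, and put $P(r)=1+\kappa r-(\kappa+1)r^k$. Let $\pi$ be the law on $\mathbb R$ with density proportional to $e^{-\Pi}$, where
$$\Pi(s)=\beta\Big(s-\kappa e^{-s}+\frac{\kappa+1}{k}e^{-ks}\Big),\qquad\Pi'(s)=\beta P(e^{-s}).$$
Let $\mu_\beta$ be the law of $e^SG$, where $S\sim\pi$ and $G\sim\gamma_1$ are independent. Then $\operatorname{tail}(\mu_\beta)=\beta$. The second row gives the Student law with $\beta$ degrees of freedom.

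| Family | $k$ | $\kappa$ | $\ell$ | $c$ | $\lambda$ |
|---|---|---|---|---|---|
| Extremal, $0<\varepsilon\le1/20$ | $\lceil1+2/\varepsilon^2\rceil$ | $k-1$ | $2-5\varepsilon$ | $2-4\varepsilon$ | $k$ |
| Student | $2$ | $0$ | $1/30$ | $1/20$ | $9/10$ |

*Table 1. The parameters $k,\kappa$ define the law, $e^{-\ell\beta}$ is the threshold, and $c,\lambda$ are used in the proof.*

Both rows satisfy
$$\ell+\frac{9c^2}{2\lambda}<c.\tag{6}$$
The polynomial $P$ is positive on $[0,1)$ and negative on $(1,\infty)$. Hence $S\to0$ in probability as $\beta\to\infty$.

In this section, "large $\beta$", $o(\cdot)$, and $O(\cdot)$ refer to $\beta\to\infty$ and depend only on the chosen row. They never depend on the dimension or on the convex set.

### 4.2 Conditioning on the scales

Let $C\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $v\in\mathbb R^d$. Define
$$V(s,t)=-\log\gamma_d\{x:e^sx\in C+tv\},\qquad\psi(t)=\mu_\beta^{\otimes d}(C+tv)=\int e^{-V(s,t)}d\pi^{\otimes d}(s).$$
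The function $V$ is smooth. Since $C$ contains a cube,
$$0\le V(s,t)\le K\Big(1+\sum_j(|s_j|+e^{-2s_j})\Big)\tag{7}$$
for bounded $t$. The constant $K$ depends on $C$ and $v$, and is used only for integrability. In particular, $V$ has all moments under $\pi^{\otimes d}$.

We omit $t$ when it is fixed, and write $\|V\|$ for the norm in $L^2(\pi^{\otimes d})$. The symbols $\nabla$ and $\partial_j$ refer to $s$.

**Lemma 4 (Gaussian measure of a rescaled convex set).**

*(a) For $\xi\in\mathbb R^d$ and $\eta\in\mathbb R$, we have $\nabla^2_{(s,t)}V[(\xi,\eta)]\ge2\sum_j(\partial_jV-1)\xi_j^2$.*

*(b) $|\nabla V|\le3V+1$.*

*(c) For $s,S\in\mathbb R^d$ and $q=e^{S-s}$,*
$$\sum_j(q_j-1)\,\partial_jV(s)\le\tfrac12\big(\max_jq_j\big)V(S).$$

*Proof.* See Appendix A. ∎

For $r\ge0$, $R>0$, and $q=r/R$, define
$$D(r,R)=(1-q)P(r)-\frac{1-q^k}{k}P(R).$$

**Lemma 5 (Algebraic bounds).** *There is a constant $C_k$, depending only on $k$, such that*
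$$(q-1)^2\le k^2D,\qquad(q-1)_+^2\le\frac{2D}{k-1},\qquad(q^{1/2}-q^{k/2})^2\le C_kD.$$

*Proof.* See Appendix B. ∎

### 4.3 A dimension-free integrated curvature bound

For $\theta\in[0,1]$, let $\sigma_\theta$ be the probability measure proportional to $e^{-\theta V}\pi^{\otimes d}$. Thus $\sigma_1$ is the law of the scales given that the disturbance lies in the convex set. Define
$$Q_i(\zeta)=\int\Big(|\nabla\zeta|^2+\big(\Pi''(s_i)+2\theta\,\partial_iV-2\big)\zeta^2\Big)d\sigma_\theta.$$

**Proposition 3 (Positivity of $Q_i$).** *Let $\beta$ be large and $\|V\|\le c\beta$. Then $Q_i(\zeta)\ge\lambda\beta\int\zeta^2d\sigma_\theta$ for all $i$, all $\theta\in[0,1]$, and all $\zeta\in C_c^\infty(\mathbb R^d)$.*

*Proof.* It suffices to treat $(\zeta^2+\eta)^{1/2}$ and let $\eta\downarrow0$. We may therefore assume that $\zeta$ is smooth, positive, and constant outside a compact set. Normalize it so that $\rho=\zeta^2\sigma_\theta$ is a probability measure, and put $I=\int|\nabla\zeta|^2d\sigma_\theta$.

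Let $S\sim\pi^{\otimes d}$, and let $s\sim\rho$ be its image under the Knothe map. Put
$$r=e^{-s},\qquad R=e^{-S},\qquad q=r/R,\qquad a_j=\partial s_j/\partial S_j>0.$$
The density of $\rho$ relative to $\pi^{\otimes d}$ is bounded. Hence $r_j$, $R_j$, $V(s)$, and $|\nabla V(s)|$ have all moments. The variable $1/R_j$ has all moments of order below $\beta$. For $\beta>2k$, these facts justify each use of Lemma 1 below.

*Part I) Reduction to one coordinate.* Lemma 1 with $f=1$ gives
$$\mathbb E[\Pi'(s_i)+\theta\,\partial_iV(s)]=2\int\zeta\,\partial_i\zeta\,d\sigma_\theta\ge-2\sqrt I.$$
Also, $\Pi''(s_i)-2\Pi'(s_i)=\beta N(r_i)$, where
$$N(r)=(\kappa+1)(k+2)r^k-3\kappa r-2\ge-3k.$$
Consequently,
$$Q_i(\zeta)\ge I-4\sqrt I-2+\beta\,\mathbb EN(r_i)\ge I/2-10+\beta\,\mathbb EN(r_i).\tag{8}$$
This proves the claim if $I\ge2(\lambda+3k)\beta+20$. We may thus assume $I=O(\beta)$.

*Part II) Transport of the scales.* Apply Lemma 1 to $q_j-1$ under $\rho$, and to $(1-q_j^k)/k$ under $\pi^{\otimes d}$. This gives
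$$\mathbb E\big[q_j/a_j-q_j+\beta(1-q_j)P(r_j)\big]=\mathbb E\big[(q_j-1)(\theta\,\partial_jV-2\,\partial_j\log\zeta)(s)\big],$$
$$\mathbb E\big[q_j^ka_j-q_j^k-\beta P(R_j)(1-q_j^k)/k\big]=0.$$
Add these identities, and use $q_j/a_j+q_j^ka_j\ge2q_j^{(k+1)/2}$. The left side is at least
$$\mathbb E\big[\beta D(r_j,R_j)-(q_j^{1/2}-q_j^{k/2})^2\big].$$

Put $\mathcal D=\sum_j\mathbb ED(r_j,R_j)<\infty$. Summing over $j$, and using Lemmas 4c and 5 with the Cauchy–Schwarz inequality, we obtain
$$(\beta-C_k)\mathcal D\le\tfrac12\mathbb E\big[V(S)\max_jq_j\big]+2k\sqrt{\mathcal DI}.$$
Since $\max_jq_j\le1+\big(\sum_j(q_j-1)_+^2\big)^{1/2}$, it follows that
$$(\beta-C_k)\mathcal D\le\frac{c\beta}{2}\Big(1+\sqrt{\frac{2\mathcal D}{k-1}}\Big)+2k\sqrt{\mathcal DI}.$$
This is a quadratic inequality in $\sqrt{\mathcal D}$, and $\sqrt I=o(\beta)$. Hence $\mathcal D\le\delta+o(1)$, where $\delta$ is the positive solution of
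$$\delta=\frac c2\Big(1+\sqrt{\frac{2\delta}{k-1}}\Big).$$

The function $D$ is nonnegative, and it is uniformly continuous on $[0,1]\times[\frac12,2]$. Moreover, $D(r,1)=(1-r)P(r)$, and $R_i\to1$ in probability. Keeping only the $i$th term of $\mathcal D$ therefore gives
$$\mathbb E\big[(1-r_i)_+P(r_i)\big]\le\delta+o(1).\tag{9}$$

*Part III) The extremal family.* Here $\delta<1-\varepsilon$, because $(1-2\varepsilon)(1+\varepsilon)<1-\varepsilon$. For $r\le1-2/k$ we have $r^{k-1}\le1/4$, and so
$$(1-r)P(r)-1=r\big[(1-r)(k-1-kr^{k-1})-1\big]\ge0.$$
By (9), $\mathbb P\{r_i>1-2/k\}\ge\varepsilon$ for large $\beta$. On this event, $r_i^k\ge1/8$ and $N(r_i)\ge k^2/8-3k$. Since $\varepsilon k\ge40$,
$$\mathbb EN(r_i)\ge\varepsilon k^2/8-3k\ge2k.$$
Now (8) gives $Q_i(\zeta)\ge k\beta$.

*Part IV) The Student family.* Here $\delta=1/32$. Put $x=(1-r_i^2)_+$. Then $(1-r_i)_+P(r_i)\ge x^2/2$, so (9) gives $\mathbb Ex\le1/4+o(1)$. Since $N(r_i)\ge2-4x$, inequality (8) gives $Q_i(\zeta)\ge(1-o(1))\beta\ge\frac9{10}\beta$. ∎

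### 4.4 Log-concavity above the threshold

The hypothesis of Proposition 3 concerns $\|V\|$, whereas we are given only a lower bound on a probability. The next result allows us to pass from one to the other by a continuity argument.

**Proposition 4 (Local log-concavity and strict improvement).** *Let $\beta$ be large and $\|V(\cdot,t)\|\le c\beta$. Then:*

*(a) $(\log\psi)''(t)\le0$.*

*(b) If also $\psi(t)\ge e^{-\ell\beta}$, then $\|V(\cdot,t)\|<c\beta$.*

*Proof of (a).* Take $\theta=1$, and let $\mathcal L$ be the operator of Section 2.3 for $\sigma_1$. Differentiating the Gaussian density shows that the first two $t$-derivatives of $e^{-V}$, as well as $(\partial_tV)^2e^{-V}$, are bounded by a constant times $1+|e^{-s}v|^2$. We may therefore differentiate under the integral:
$$-(\log\psi)''=\int\partial_t^2V\,d\sigma_1-\int g^2d\sigma_1,\qquad g=\partial_tV-\int\partial_tV\,d\sigma_1.$$
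For $f\in C_c^\infty$, integration by parts and (2) give
$$-(\log\psi)''+\int(g-\mathcal Lf)^2d\sigma_1=\int\Big(\nabla^2_{(s,t)}V[(\nabla f,1)]+\sum_i\big(\Pi''(s_i)(\partial_if)^2+|\nabla\partial_if|^2\big)\Big)d\sigma_1.$$
By Lemma 4a and Proposition 3, the right side is at least $\sum_iQ_i(\partial_if)\ge0$. Now let $\mathcal Lf\to g$ in $L^2(\sigma_1)$.

*Proof of (b).* Let $\theta\in[0,1]$, and let $\mathcal L$ be the operator for $\sigma_\theta$. By (2), Lemma 4a, and Proposition 3,
$$\int(\mathcal Lf)^2d\sigma_\theta\ge\lambda\beta\int|\nabla f|^2d\sigma_\theta.$$
We also have $\int V\mathcal Lf\,d\sigma_\theta=-\int\nabla V\cdot\nabla f\,d\sigma_\theta$. The density of $\mathcal LC_c^\infty$ then yields
$$\operatorname{Var}_{\sigma_\theta}V\le\frac1{\lambda\beta}\int|\nabla V|^2d\sigma_\theta\le\frac{(3c\beta+1)^2}{\lambda\beta}=:\Sigma.$$
The second inequality uses Lemma 4b and the fact that tilting by $e^{-\theta V}$ lowers the mean of every increasing function of $V$.

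Put $m(\theta)=\int V\,d\sigma_\theta$. Then $m'(\theta)=-\operatorname{Var}_{\sigma_\theta}V\ge-\Sigma$, and $\int_0^1m(\theta)\,d\theta=-\log\psi\le\ell\beta$. Therefore
$$\|V\|\le m(0)+\sqrt\Sigma\le\ell\beta+\Sigma/2+\sqrt\Sigma=\Big(\ell+\frac{9c^2}{2\lambda}+o(1)\Big)\beta.$$
The claim follows from (6). ∎

**Theorem 2 (Log-concave occupancy above a threshold).** *For each row of Table 1 there is a $\beta_0$ with the following property. Let $\beta\ge\beta_0$, and let $\mu=\mu_\beta^{\otimes p}$. For all $p,n,\tau$, all DPV dynamics, and all compact convex shapes, the set $\{\phi>e^{-\ell\beta}\}$ is convex and $\log\phi$ is concave on it. In particular, $\mu$ is $\alpha$-admissible for every $\alpha>e^{-\ell\beta}$.*

*Proof.* We first show that $\psi$ is log-concave on $[0,1]$ whenever $\psi(0),\psi(1)\ge e^{-\ell\beta}$. For $m\ge0$, let $V_m$ and $\psi_m$ correspond to the set $C+\mathrm{Ball}(0,m)$. Put
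$$U(m)=\max_{0\le t\le1}\|V_m(\cdot,t)\|.$$
By (7) and dominated convergence, $U$ is continuous and tends to $0$ as $m\to\infty$.

Suppose that $U(m)\le c\beta$. By Proposition 4a, $\psi_m$ is log-concave on $[0,1]$. Since $\psi_m\ge\psi$ at the endpoints, $\psi_m\ge e^{-\ell\beta}$ on the whole interval. Proposition 4b then gives $U(m)<c\beta$. Thus $U$ never takes the value $c\beta$, and so $U(0)<c\beta$. Proposition 4a shows that $\psi$ is log-concave on $[0,1]$.

Now let $\phi(y_0),\phi(y_1)>e^{-\ell\beta}$, and put $M=[M_0\ \cdots\ M_{\tau-1}]$. Suppose first that $M$ has rank $n$. Choose $v$ with $Mv=y_1-y_0$, and put
$$C=\{x\in\mathbb R^{p\tau}:y_0-x_{\rm nodist}-Mx\in\mathcal O\}.$$
This closed convex set has positive measure, so it has nonempty interior. Moreover, $\phi(y_0+t(y_1-y_0))=\psi(t)$. Hence $\phi$ is log-concave on the segment.

For general $M$, add $n$ independent coordinates with law $\mu_\beta$. Replace $M$ by $[M\ \ \eta^2I_n]$ and $\mathcal O$ by $\mathcal O+\mathrm{Ball}(0,\eta)$. Since $\mathcal O$ is closed, the new occupancy functions converge pointwise to $\phi$ as $\eta\downarrow0$. For small $\eta$ they are log-concave on the segment, and therefore so is $\phi$. ∎

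## 5 The critical exponent

The two bounds match to first order, which answers Problem 2.

**Theorem 3 (Sharp tail exponent).** *Uniformly in the disturbance dimension $p$,*
$$\lim_{\alpha\to0}\frac{\beta_p^*(\alpha)}{\log(1/\alpha)}=\frac12.$$

*Proof.* The lower bound follows from Theorem 1, since $z_\alpha^2\sim2\log(1/\alpha)$.

For the upper bound, fix $\varepsilon$ and take the extremal family with $\beta=\log(1/\alpha)/(2-6\varepsilon)$. For small $\alpha$, we have $\beta\ge\beta_0$ and $\alpha>e^{-(2-5\varepsilon)\beta}$. By Theorem 2, $\mu_\beta^{\otimes p}$ is $\alpha$-admissible, and its tail exponent is $\beta$. Let $\varepsilon\downarrow0$. ∎

Theorems 1 and 2 also locate the threshold for Student disturbances, up to a constant factor in the exponent.

**Corollary 1 (Student disturbances).** *Let the disturbance have independent Student coordinates with $\beta$ degrees of freedom, where $\beta$ is sufficiently large. It is $\alpha$-admissible for $\alpha>e^{-\beta/30}$. It is not $\alpha$-admissible for $0<\alpha<\overline\Phi(2\sqrt{\beta+1})=e^{-(2+o(1))\beta}$.*

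**Remark 2.** Compactness of the occupied set needs no log-concavity [1, Props. 4, 5]. Under the hypotheses of Theorem 2, the projections in [1, Alg. 2] are therefore onto a compact convex set whenever $\alpha>e^{-\ell\beta}$. The cover for switched dynamics in [1, Thm. 6] likewise consists of convex sets, provided that each of its adjusted levels exceeds $e^{-\ell\beta}$. Those levels all equal $\alpha$ when the possible mode sequences are equally likely.

## 6 Conclusion and future work

At a fixed small risk level, the convexity theorem of [1] extends to certain power-law disturbances, with no dependence on the dimension or the horizon. The tail exponent can be lowered to $(\frac12+o(1))\log(1/\alpha)$ and no further.

The construction is asymptotic. We have not computed $\beta_0$, so Theorem 2 does not certify a particular Student model at a level such as $\alpha=0.01$. Explicit thresholds, the second-order term of $\beta_p^*(\alpha)$, and the exact exponent for Student disturbances remain open.

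## Appendix

### A. Proof of Lemma 4

*Proof of (a).* Put $\omega_j=e^{2s_j}$. Up to an additive constant,
$$V-\sum_js_j=-\log\int1_C(x-tv)\exp\Big(-\sum_j\frac{x_j^2}{2\omega_j}\Big)dx.$$
The function $x^2/\omega$ is jointly convex for $\omega>0$. By Prékopa's theorem, the right side is a convex function $J(\omega,t)$. The chain rule gives
$$\nabla^2_{(s,t)}V[(\xi,\eta)]\ge\sum_j4\omega_j(\partial_{\omega_j}J)\xi_j^2=2\sum_j(\partial_jV-1)\xi_j^2.$$

*Proof of (b).* We may take $t=0$. Let $\Gamma_s$ be $\gamma_d$ conditioned on $\{x:e^sx\in C\}$. Then
$$H(\Gamma_s|\gamma_d)=V(s),\qquad\partial_jV(s)=1-\int x_j^2\,d\Gamma_s.\tag{10}$$
For a unit vector $\xi$, put $f(x)=\frac13\sum_j\xi_j(1-x_j^2)$. The entropy inequality $\int f\,d\Gamma_s\le H(\Gamma_s|\gamma_d)+\log\int e^fd\gamma_d$ gives
$$\tfrac13\,\xi\cdot\nabla V\le V+\tfrac12\sum_j\Big(\tfrac23\xi_j-\log\big(1+\tfrac23\xi_j\big)\Big)\le V+\tfrac13.$$
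Here we used $x-\log(1+x)\le\frac32x^2$ for $|x|\le\frac23$.

*Proof of (c).* Put $\Psi_m=m\big(\sqrt{1+\operatorname{dist}(\cdot,C)^2}-1\big)$. This function is nonnegative, convex, Lipschitz, and $C^1$. Let $\Gamma_s^m$ be the probability measure proportional to $e^{-\Psi_m(e^sx)}d\gamma_d(x)$.

Let $Z\sim\gamma_d$, and let $X\sim\Gamma_s^m$ and $T\sim\Gamma_S^m$ be its Knothe images. Write $X_j'=\partial X_j/\partial Z_j$ and $T_j'=\partial T_j/\partial Z_j$. By Prékopa's theorem, each successive conditional law of $T$ has a log-concave density relative to $\gamma_1$. By Caffarelli's theorem, $0<T_j'\le1$.

Lemma 1 gives $\mathbb E[Z_jT_j]=\mathbb ET_j'$ and $\mathbb E[Z_jX_j]=\mathbb EX_j'$. A change of variables then yields Talagrand's identity [15]:
$$H(\Gamma_S^m|\gamma_d)=\sum_jH_j,\qquad H_j=\mathbb E\big[\tfrac12(T_j-Z_j)^2+T_j'-1-\log T_j'\big]\ge0.$$

Regard $T$ as a function of $X$. Its diagonal derivatives are $T_j'/X_j'$. Apply Lemma 1 to $q_jT_j-X_j$ under $\Gamma_s^m$, and use the convexity of $\Psi_m$:
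$$\sum_j\mathbb E\big[q_jT_j'/X_j'-1-X_j(q_jT_j-X_j)\big]=\mathbb E\big[\nabla\Psi_m(e^sX)\cdot(e^ST-e^sX)\big]\le\mathbb E\Psi_m(e^ST).$$
The $j$th summand equals $(q_j-1)(1-\mathbb EX_j^2)+q_jE_j$, where
$$\begin{aligned}
E_j&=\mathbb E\big[T_j'/X_j'-1-X_j(T_j-X_j)\big]\\
&=\mathbb E\big[T_j'/X_j'+X_j'-1-T_j'-(X_j-Z_j)(T_j-X_j)\big]\\
&\ge-\mathbb E\Big[\big(1-\sqrt{T_j'}\big)^2+\tfrac14(T_j-Z_j)^2\Big]\ \ge\ -\tfrac12H_j.
\end{aligned}$$
The first inequality uses the arithmetic–geometric mean inequality twice. The second uses $T_j'\le1$ and the bound $2(1-x)^2\le x^2-1-2\log x$ for $0<x\le1$. To check that bound, note that the right side minus the left side vanishes at $1$ and has derivative $-2(1-x)^2/x$.

We conclude that
$$\sum_j(q_j-1)(1-\mathbb EX_j^2)\le\tfrac12\big(\max_jq_j\big)H(\Gamma_S^m|\gamma_d)+\mathbb E\Psi_m(e^ST).$$
As $m\to\infty$, we have $e^{-\Psi_m}\to1_C$ and $\Psi_me^{-\Psi_m}\to0$, pointwise and boundedly. Dominated convergence and (10) give (c). ∎

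### B. Proof of Lemma 5

Put $\bar q=(1+q+\dots+q^{k-1})/k$. Then
$$D=(1-q)\big[(1-\bar q)+\kappa R(q-\bar q)+(\kappa+1)R^k(\bar q-q^k)\big].$$

Suppose that $q\ge1$. Then $\bar q\le q^k$. Also, either $\kappa=0$, or $k\ge3$ and $\bar q\ge q^{(k-1)/2}\ge q$. Hence
$$D\ge(q-1)(\bar q-1)\ge\tfrac{k-1}{2}(q-1)^2.$$

Suppose that $q\le1$. In the Student family, $D\ge(1-q)(1-\bar q)$. In the extremal family, the inequality $k\bar q\le1+(k-1)q$ gives $\kappa(q-\bar q)\ge-(1-\bar q)$. Moreover, $k(\bar q-q^k)\ge1-q^k\ge1-\bar q$. Therefore
$$D\ge(1-q)(1-\bar q)(1-R+R^k)\ge(1-q)(1-\bar q)/k,$$
where the last step uses $R\le(R^k+k-1)/k$.

This proves $D\ge0$ and the second bound. Since $|1-\bar q|\ge|1-q^{k-1}|/k$, in all cases
$$k^2D\ge(1-q)(1-q^{k-1})\ge(1-q)^2.$$
This is the first bound. Finally, the ratio
$$\frac{(q^{1/2}-q^{k/2})^2}{(1-q)(1-q^{k-1})}$$
extends continuously to $[0,\infty)$ and tends to $1$ at infinity. It is therefore bounded, which gives the third. ∎

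## References

[1] A. P. Vinod and M. M. K. Oishi, "Probabilistic occupancy function and sets using forward stochastic reachability for rigid-body dynamic obstacles," arXiv:1803.07180, 2018.

[2] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[3] C. Borell, "Convex set functions in $d$-space," *Period. Math. Hungar.*, vol. 6, 1975.

[4] S. Priore, M. Oishi, and C. Petersen, "Approximate stochastic optimal control for linear time invariant systems with heavy-tailed disturbances," arXiv:2210.09479, 2022.

[5] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, vol. 41, 2008.

[6] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," *Math. Program.*, vol. 175, 2019.

[7] Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho, "On the convexity of level-sets of probability functions," arXiv:2102.04052, 2021.

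[8] H. Zhang and A. Lisser, "Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables," arXiv:2609.15403, 2026.

[9] G. Livshyts, A. Marsiglietti, P. Nayar, and A. Zvavitch, "On the Brunn–Minkowski inequality for general measures with applications to new isoperimetric-type inequalities," arXiv:1504.04878, 2015.

[10] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities," arXiv:1611.04921, 2016.

[11] E. Milman, S. Nakamura, and H. Tsuji, "Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality," arXiv:2610.13596, 2026.

[12] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case," *J. Stat. Phys.*, vol. 74, 1994.

[13] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Math. J.*, vol. 119, 2003.

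[14] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[17] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[18] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, 1957.
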